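\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Str}{\mathrm{Str}}

\title{Reconstructing Trees of Unknown Topology\\ from Logarithmically Many Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many traces it takes to reconstruct a tree, in the tree edit distance model, when the tree does not contain a long string. Maranzatto~\cite{Mar} showed that the labels of a known $n$-node tree are no harder to learn than an $n$-bit string, and that an unknown topology can hide a string of comparable length. We measure the largest string-like part of a tree by a parameter $\lambda$. At every fixed deletion rate, we recover both the topology and the labels from $S^{O(1)}\log n$ traces, where $S$ is the trace complexity of strings of length $O(\lambda)$ at a larger deletion rate. A lower bound of the same form holds, even for unlabeled trees. In particular, $\Theta(\log n)$ traces are necessary and sufficient for labeled balanced trees of unknown shape, and $\exp((\log\log n)^{O(1)})$ traces suffice for almost every shape, however it is labeled.
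\end{abstract}

\section{Introduction}
This paper is about what makes a tree hard to reconstruct from traces. Maranzatto~\cite{Mar} related trees to strings in two directions. His upper bound reads the labels of a trace in pre-order and discards its shape. His lower bound writes a string into the shape, by hanging leaves on the two sides of a long path. We ask whether this is the only source of difficulty: \emph{must a tree whose topology is hard to learn contain a long string?} We show that it must.

\subsection{String trace reconstruction}

\begin{definition}[string trace reconstruction]
A $q$-trace of a word is what remains after its letters are deleted independently with probability $q$. Let $\Str(L,q)$ be the least number of independent $q$-traces from which every word in $\{0,1\}^L$ can be recovered with probability at least $2/3$.
\end{definition}

Padding with zeros shows that $\Str(L,q)$ is nondecreasing in $L$. We use two known bounds. For fixed $q\in(0,1)$ and all large $L$,
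\begin{equation}\label{eq:str}
L^{4/3}\le \Str(L,q)\le \exp\big((\log L)^{O(1)}\big).
\end{equation}
The first is a weak form of a theorem of Chase~\cite{Chase}. The second is due to Burudgunte, Valiant and Wang~\cite{BVW}.

\subsection{Tree trace reconstruction}
Our trees are rooted and ordered. As in~\cite{DRR}, the root is never deleted, and ``node'' will mean non-root node. A tree has $n\ge2$ nodes, each labeled by a bit. We write $T_v$ for the subtree at $v$ and $|T_v|$ for its number of nodes.

\begin{definition}[tree trace reconstruction]
In the tree edit distance (TED) model, each node is deleted independently with probability $q$, and is replaced among its siblings by the list of its children. Given $n$, $q$ and independent traces, the learner must output both the topology and the labels of the tree.
\end{definition}

A string can lie in a tree horizontally or vertically.

\begin{definition}[strands]
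A \emph{row} is a list of consecutive siblings $v_1,\dots,v_k$, and its \emph{beads} are the subtrees $T_{v_j}$. A \emph{column} is a list of nodes $v_0,\dots,v_k$, each the parent of the next, and its beads are the sets $T_{v_{j-1}}\setminus T_{v_j}$. A \emph{strand} is a row or a column. Its \emph{size} is the total number of nodes in its beads. A strand of size $L$ is \emph{stringy} if no bead has more than $L^{2/3}$ nodes. Let $\lambda(T)$ be the largest size of a stringy strand of $T$.
\end{definition}

Paths, stars and the string encodings of~\cite{Mar} have $\lambda=\Theta(n)$. A complete binary tree has $\lambda\le8$.

\subsection{Our results}
Fix any deletion rate $q\in(0,1)$ and any $q'\in(\sqrt q,1)$.
\begin{itemize}
\item In Sections~\ref{sec:land} and~\ref{sec:upper}, we reconstruct every tree with $\lambda(T)\le\lambda$ from
\[
\Str(O(\lambda),q')^{O(1)}\cdot\log n
\]
traces, with probability $1-1/n$ (Theorem~\ref{thm:main}). The topology is not given to the learner.
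\item In Section~\ref{sec:lower}, we show that $\Omega(\Str(\lfloor\lambda/5\rfloor,q)^{1/4}\log n)$ traces are necessary when $n\ge\lambda^2$. For unlabeled trees the same holds with $q^2$ in place of $q$. So the dependence on $n$ is optimal, and the remaining factor is the cost of a string.
\item In Section~\ref{sec:cor}, we deduce that labeled AVL trees, red-black trees and B-trees of bounded order need $\Theta(\log n)$ traces. All trees of height $h$ and degree $k$ need only $\exp(\mathrm{polylog}(h+k))$ traces. A uniformly random topology with worst-case labels needs only $\exp((\log\log n)^{O(1)})$.
\item In Section~\ref{sec:wide}, we show that strands of more than polylogarithmic size can be ignored if subtrees of polylogarithmic size occur throughout the tree. Subtrees of size $c\log n$ are not enough.
\end{itemize}
These are bounds on the number of traces. Our learner uses exhaustive search.

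\section{Related Work}
The string problem goes back to Batu et al.~\cite{BKKM}. The bound $\exp(O(L^{1/3}))$ was proved by Nazarov and Peres~\cite{NP} and by De et al.~\cite{DOS}, and the first quasipolynomial bound is in~\cite{BVW}. Recent preprints give an upper bound of $\exp((\log L)^{3+o(1)})$~\cite{OA1} and a lower bound of $L^{\Omega(\log\log L)}$~\cite{OA2}. Our reduction treats strings as a black box, so it inherits any further progress.

Davies et al.~\cite{DRR} introduced the tree problem, with the topology known. For complete $k$-ary trees under TED they used $\exp(O(k\log_k n))$ traces, which is polynomial in $n$ for fixed $k$. For $k\ge c\log^2n$ they reduced the problem to strings of length $k$, losing a factor $\exp(O(\log_kn))$. Brailovskaya and R\'acz~\cite{BR} treated trees in which the degree depends only on the level, and spiders are studied in~\cite{DRR,SY}. For an arbitrary known topology, \cite{Mar} and~\cite{BVW} together give a bound quasipolynomial in $n$. For unknown topology, \cite{Mar} considers fuzzy trees, whose terminal leaves come in large groups. We know of no published TED bound that is subpolynomial in $n$ for trees of bounded degree, even when the topology is known.

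Several of our tools have precedents. Davies et al.\ locate nodes by counting surviving nodes nearby. Aligning traces and then applying a local test is the method used for random strings~\cite{HPP,Rub}. Our coins are a version of the simulation of several independent traces from one in~\cite{BVW}. The generating function in Lemma~\ref{lem:unique} follows~\cite{DOS,NP}, and we extrapolate it by the three circle theorem, which Moitra and Saks~\cite{MS} used for lossy population recovery. Our lower bound combines the encoding of~\cite{Mar} with the repetition of a hard pair of words, as in~\cite{HL}. The main new step is Lemma~\ref{lem:refine}, which aligns traces at all scales with no knowledge of the tree.

\section{Finding landmarks in a tree}\label{sec:land}
Traverse $T$ depth first, writing the label of a node on entering it and a closing symbol on leaving it. This gives a word $X$ of length $2n$ over three letters, the \emph{tour}, which determines $T$. A node $v$ has an \emph{opening bracket} at a position $a_v$ and a \emph{closing bracket} at $b_v=a_v+2|T_v|-1$. Deleting $v$ erases these two letters. We write $X(x,y]$ for the letters in positions $x+1,\dots,y$, which is the empty word if $y\le x$.

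Put $z_v=(a_v,b_v)$. The \emph{distance} between nodes $u$ and $v$ is $\|z_u-z_v\|$, in the maximum norm. If one is an ancestor of the other, this is at least the difference of their subtree sizes.

Let $W$ be a positive integer, and let $B(u)$ be the set of nodes at distance less than $W$ from $u$. If $|T_u|\ge W$, then $a_u+W\in[a_w,b_w]$ for every $w\in B(u)$. So $B(u)$ is a \emph{chain}, meaning that it is totally ordered by ancestry. Call $u$ a \emph{$W$-landmark} if $|T_u|\ge W$ and $u$ is the top of this chain. Call a bracket of a node $u$ \emph{$W$-leftmost} if no node of $B(u)$ has its bracket of the same kind further left. Define \emph{$W$-rightmost} in the same way. The opening bracket of a landmark is leftmost and its closing bracket is rightmost.

\begin{lemma}\label{lem:land}
Let $M=\lceil W^{3/2}\rceil$, and suppose that no stringy strand has size in $[M,2M]$.
\begin{enumerate}
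\item[(a)] Every node $w$ with $|T_w|\ge W$ is within distance $2M$ of a $W$-landmark.
\item[(b)] Any $24M$ consecutive positions include a $W$-leftmost bracket, a $W$-rightmost bracket, and a bracket of a $W$-landmark.
\end{enumerate}
\end{lemma}
\begin{proof}
A strand whose beads have at most $W$ nodes each has size less than $M$. Otherwise an initial part of it would have size in $[M,M+W]$ and be stringy.

(a) Walk up from $w$ to the first node $u$ whose parent is the root or has a subtree of size at least $|T_u|+W$. Then $u$ is a landmark. The column from $u$ to $w$ has beads smaller than $W$, so $|T_u|-|T_w|<M$.

(b) Let $J$ be the middle $20M$ positions. If a node $w$ with $|T_w|\ge W$ has both brackets in $J$, apply (a). Suppose there is no such node, and call a bracket in $J$ \emph{loose} if its partner is outside $J$. The loose brackets are the closing brackets of an upward path followed by the opening brackets of a downward path. They cut $J$ into tours of rows with beads smaller than $W$. Hence any $2M$ consecutive positions of $J$ include a loose bracket.

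One half of $J$ has loose brackets of only one kind, by symmetry opening ones. Divide it into five blocks of length $2M$. Take loose brackets of nodes $v,w,w'$ in the first, third and fifth blocks. Since $w$ is an ancestor of $w'$, we have $|T_w|\ge M\ge W$. The column from $v$ to $w$ has size at least $M$, so it has a bead $T_{u^+}\setminus T_u$ with more than $W$ nodes. Then $u$ is a landmark, and $a_u$ is leftmost. Every proper descendant of $u^+$ has a subtree of size at most $|T_{u^+}|-W$. So $u^+$ is the bottom of the chain $B(u^+)$, and $a_{u^+}$ is rightmost.
\end{proof}

\section{Learning trees of unknown topology}\label{sec:upper}
The learner looks for a tree and a list of deletion patterns that produce the observed traces and pass certain tests of randomness. The truth passes with high probability. We then show, deterministically, that no other tree can pass. Section~\ref{sec:align} shows that two such explanations of the data agree on approximate positions, and Section~\ref{sec:cut} shows that they agree exactly.

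Fix $\sqrt q<q'<1$, and put $p=1-q$ and $r=1-q/q'^2$. The constants $c,C>0$ depend only on $q$ and $q'$, and may change from line to line. The learner is given an integer $\lambda\ge\lambda(T)$ and a failure probability $\delta\le1/3$. We may enlarge $\lambda$, so we assume throughout that it exceeds a suitable constant.

\subsection{The learner}
Put $L=100\lambda$ and $d=1/(3\Str(L,q'))$.

\begin{lemma}\label{lem:tests}
There is a family $\mathcal A$ of at most $e^{CL}$ sets of words with the following property. If $U\ne V$ are words over three letters and $|U|\le L$, then for some $A\in\mathcal A$ the probabilities that their $q'$-traces lie in $A$ differ by at least $d$.
\end{lemma}
\begin{proof}
If $|U|=|V|$, map letters to bits so that the words remain distinct. Then $\Str(L,q')$ traces tell them apart with probability $2/3$, so the laws of single traces have total variation distance at least $d$. Include one set for each such pair.

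If the lengths differ, let $\ell\le L$ be the smaller one and let $j$ be a mode of $\mathrm{Bin}(\ell,1-q')$. The set of words longer than $j$ gives a difference of at least $(1-q')/(L+1)$. This is at least $d$ by~\eqref{eq:str}.
\end{proof}

\begin{lemma}\label{lem:circles}
There is $\kappa=\kappa(r)>0$ such that the following holds. If a polynomial $P$ satisfies $|P|\le16/r^2$ on the disc $|z|\le1-r/4$, and $|P|\le\varepsilon\le1$ on the disc $|z-(1-r)|\le r/2$, then $|P(0)|\le C\varepsilon^\kappa$.
\end{lemma}
\begin{proof}
Move $1-r$ to the center by an automorphism of the larger disc, and apply Hadamard's three circle theorem.
\end{proof}

Put $\eta=d^{2/\kappa}$. By~\eqref{eq:str}, $\eta$ tends to $0$ as $\lambda$ grows, but $\eta\ge\exp(-\lambda^c)$ for each fixed $c>0$ and large $\lambda$.

\paragraph{Coins.}
Give each node three independent coins. The first \emph{marks} the node with probability $r$. The other two \emph{flag} its opening and closing letters, each with probability $1-q'$. Say that the node survives if at least one coin succeeds. It is then deleted with probability $(1-r)q'^2=q$, so this is the TED channel. We add two more mark coins, one for each end of the tour. An \emph{outcome} is a setting of all the coins. Its \emph{decorated trace} is the trace together with the coins of the surviving nodes and of the two ends.

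The learner can decorate a trace by drawing the coins of each of its nodes conditioned on at least one success, and drawing the two end coins. Note that the flagged letters of $X(x,y]$ form a $q'$-trace of that word, independent of all marks.

For an outcome and $0\le x\le2n$, let $\rho(x)$ be the number of surviving letters in $X(0,x]$.

\paragraph{Scales and anchors.}
The \emph{scales} are $E_0=\lambda^{0.65}$ and $E_{j+1}=E_j^{20/19}$, up to the first that is at least $2n$. Put $W_0=\lfloor\lambda^{2/3}\rfloor+1$. With a scale $E$ we associate
\[
\Delta=\lceil2E/p\rceil,\quad W=\max(3\Delta,W_0),\quad D=\lfloor E^{1.6}\rfloor,\quad m=\lceil E^{0.05}\rceil,\quad\theta=E^{0.04}.
\]
Then $M=\lceil W^{3/2}\rceil$ satisfies $\lambda<M\le CE^{20/13}$, so Lemma~\ref{lem:land} applies and $96mM\le D$.

Suppose $2n\ge D$. For each position $x$ we fix, by a rule depending only on the tree, two families of \emph{anchors}. The first consists of $m$ brackets that are $W$-leftmost, lie within $D$ of $x$, belong to distinct nodes, and are pairwise more than $6\Delta$ apart. To find them, take one bracket from every second block among $4m$ consecutive blocks of length $24M$, and discard repeated nodes. The second family is chosen in the same way from $W$-rightmost brackets. If $2n<D$, there are no anchors.

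\paragraph{Rare events.}
An outcome is \emph{regular at $x$}, at scale $E$, if
\[
|\rho(y)-\rho(x)-p(y-x)|\le\max(E,|y-x|)^{9/16}\quad\text{for all }y.
\]
The \emph{rare events} of scale $E$ are that the outcome is not regular at a given $x$, and that fewer than $pm/2$ nodes of a given anchor family survive. In $\rho(y)-\rho(x)$ each node has weight at most $2$, so by Hoeffding's inequality a given $y$ violates regularity with probability at most $2\exp(-\max(E,|y-x|)^{1/8})$. An anchor family fails with probability at most $\exp(-p^2m/2)$. Thus each rare event has probability at most $e^{-2\theta}$.

\paragraph{Gates and ordinary events.}
Put $K=\lceil\lambda^{0.01}\rceil$ and $S=\lfloor rK/2\rfloor$. A \emph{gate} is given by a center $z\in\{0,\dots,2n\}^2$, an integer radius $R\le2n$ and a kind of bracket, such that the nodes $v$ with $\|z_v-z\|\le R$ form a chain. The nodes of the gate are the top $K$ nodes of this chain, or all of them if there are fewer. Its \emph{posts} are the positions of their brackets of the given kind, numbered $0,1,\dots$ from the top. A post is marked if its node is. There are also two \emph{end gates}, each with a single post, at $0$ and at $2n$, marked by the end coins.

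A marked post has \emph{rank} $s$ if exactly $s$ marked posts have smaller numbers. A gate is \emph{starved} if it has $K$ posts and fewer than $S$ are marked. This has probability at most $\exp(-r^2K/2)\le\eta$.

Fix a constant $m_0$ with $q^{m_0}\le0.1$. The \emph{ordinary events} are the following.
\begin{itemize}
\item For a set of at most $m_0$ nodes: one of them survives.
\item For a gate: it is starved.
\item For gates $G_1,G_2$, ranks $s,t<S$ and $A\in\mathcal A$, the \emph{test}: $G_1$ has a post $y_1$ of rank $s$, $G_2$ has a post $y_2$ of rank $t$, and the flagged letters of $X(y_1,y_2]$ form a word in $A$.
\end{itemize}

Take $H=C\log(n/\delta)$ and then $N=\lceil C\eta^{-2}(\lambda+\log(n/\delta))\rceil$, with large constants. In particular $H/N\le\eta$.

\begin{definition}[typical explanation]
An \emph{explanation} of $N$ decorated traces is an $n$-node tree $T$ with $\lambda(T)\le\lambda$, together with outcomes $\omega_1,\dots,\omega_N$ on $T$ that produce them. It is \emph{typical} if the frequency of every ordinary event among these outcomes is within $\eta$ of its probability, and every rare event of scale $E$ occurs at most $(Ne^{-\theta}+H)/\theta$ times.
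\end{definition}

The learner decorates $N$ traces and outputs the tree of any typical explanation.

\begin{lemma}\label{lem:typ}
The true explanation is typical with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
There are at most $n^Ce^{C\lambda}$ ordinary events, so Hoeffding's inequality and a union bound handle them. If $Z$ counts the occurrences of a rare event, then $\mathbb Ee^{\theta Z}\le\exp(Ne^{-\theta})$. Hence $\theta Z>Ne^{-\theta}+H$ has probability at most $e^{-H}$. There are at most $Cn^2$ rare events.
\end{proof}

\subsection{Aligning two explanations}\label{sec:align}
Fix two typical explanations $(T,(\omega_i))$ and $(T',(\omega'_i))$ of the same decorated traces, with counting functions $\rho_i$ and $\rho'_i$. Each node of trace $i$ comes from a node $w$ of $T$ and from a node $w'$ of $T'$. We call these \emph{twins in trace $i$}. They have the same coins, and $\rho_i(a_w)=\rho'_i(a_{w'})$ and $\rho_i(b_w)=\rho'_i(b_{w'})$.

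We measure misalignment by
\[
f_x(E)=\min_{0\le x'\le2n}\frac1N\,\#\{i:|\rho_i(x)-\rho'_i(x')|>E\},\qquad f(E)=\max_xf_x(E).
\]
Let $g(E)$ be the largest frequency of a rare event of scale $E$ in either explanation.

Fix a scale $E$. An index $i$ is \emph{good for the pair $(x,x')$} if $|\rho_i(x)-\rho'_i(x')|\le E$, the outcome $\omega_i$ is regular at $x$, and $\omega'_i$ is regular at $x'$. Put $\nu=3E^{0.9}$, so that $\nu\ge2(2D)^{9/16}$.

\begin{lemma}\label{lem:match}
Let $i$ be good for $(x,x')$. For positions $y,y'$ put $e=(y-x)-(y'-x')$.
\begin{enumerate}
\item[(a)] If $|y-x|$ and $|y'-x'|$ are both at most $2D$, then $\rho_i(y)-\rho'_i(y')$ is within $\nu$ of $\rho_i(x)-\rho'_i(x')+pe$.
\item[(b)] If one of them is at most $2D$ and $\rho_i(y)=\rho'_i(y')$, then $|e|\le\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate from regularity. In (b), regularity gives
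\[
p|e|\le E+2(2D+|e|)^{9/16}\le E+\nu+2|e|^{9/16},
\]
which forces $|e|\le2E/p$ because $E$ is large.
\end{proof}

Let $\phi(x)$ attain the minimum in $f_x(E)$. Say that $i$ is \emph{good at $x$} if it is good for $(x,\phi(x))$. This fails for at most a fraction $f_x(E)+2g(E)$ of the indices. Say that $i$ is \emph{good at a node $u$} of $T$ if it is good at both $a_u$ and $b_u$, and put $z'_u=(\phi(a_u),\phi(b_u))$. If $i$ is good at $u$ and $w,w'$ are twins in trace $i$, then Lemma~\ref{lem:match}(b) gives
\begin{equation}\label{eq:twin}
\big|\,\|z_w-z_u\|-\|z_{w'}-z'_u\|\,\big|\le\Delta\quad\text{whenever either norm is at most }2D.
\end{equation}

The next lemma improves the accuracy by a power, while the fraction of misaligned traces grows by only a constant factor.

\begin{lemma}\label{lem:refine}
Let $f^*$ be the maximum of $f_y(E)$, where $y$ ranges over $x$ and both brackets of each node that supplies an anchor of $x$. Then
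\[
f_x(E^{19/20})\le C\,(f^*+g(E)).
\]
\end{lemma}
\begin{proof}
If $2n<D$, then $|\rho_i(x)-\rho'_i(x)|\le\nu$ whenever both outcomes are regular at $0$, and we are done. So let $2n\ge D$ and put $\beta=f^*+2g(E)$. We may assume $(2m_0+1)\beta\le0.2$, since otherwise the claim is trivial.

Call $i$ \emph{sound} if it is good at $x$ and each of the two anchor families has at least $pm/4$ nodes that survive in $\omega_i$ and at which $i$ is good. Consider one family. On average over $i$, it has at most $2\beta m$ nodes at which $i$ is not good. By Markov's inequality this number exceeds $pm/4$ for at most a fraction $8\beta/p$ of the indices. So the fraction of unsound indices is at most $\beta+2(g(E)+8\beta/p)\le C\beta$. It suffices to align all sound indices.

Put $\sigma_i=\rho_i(x)-\rho'_i(\phi(x))$ and fix a sound index $k$. We claim that
\begin{equation}\label{eq:most}
\sigma_i\le\sigma_k+2\nu\quad\text{for more than half of all indices }i.
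\end{equation}
Take $2m_0$ leftmost anchors $y_j$ whose nodes $u_j$ survive in $\omega_k$, with $k$ good at $u_j$. Consider the nodes of $T'$ within distance $\Delta$ of $z'_{u_j}$. By~\eqref{eq:twin} they include the twin of $u_j$ in trace $k$. Among them, let $u'_j$ be the one whose bracket of the same kind as $y_j$ is furthest left, and let $y'_j$ be that bracket. Then
\begin{equation}\label{eq:ge}
\rho_k(y_j)\ge\rho'_k(y'_j).
\end{equation}
The corresponding bracket of the twin is within $2\Delta$ of $y'_j$. By Lemma~\ref{lem:match}(b) it is also within $\Delta$ of $\phi(x)+y_j-x$. So $y'_j$ is within $3\Delta$ of $\phi(x)+y_j-x$. The positions $y'_j$ are therefore distinct and lie within $2D$ of $\phi(x)$. Keep $m_0$ values of $j$ for which the nodes $u'_j$ are distinct.

Now suppose that $i$ is good at $x$ and at $u_j$, and that $u'_j$ survives in $\omega'_i$. By~\eqref{eq:twin}, its twin is within distance $2\Delta<W$ of $u_j$. Since $y_j$ is $W$-leftmost,
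\begin{equation}\label{eq:le}
\rho_i(y_j)\le\rho'_i(y'_j).
\end{equation}
Apply Lemma~\ref{lem:match}(a) to~\eqref{eq:ge} and~\eqref{eq:le}. The term $pe$ is the same in both, so $\sigma_i\le-pe+\nu\le\sigma_k+2\nu$. By typicality of the second explanation, one of the $m_0$ nodes $u'_j$ survives for at least a fraction $1-q^{m_0}-\eta\ge0.8$ of the indices. At most a fraction $(2m_0+1)\beta\le0.2$ fail to be good at $x$ or at some $u_j$. This proves~\eqref{eq:most}.

In the same way, the rightmost anchors give $\sigma_i\ge\sigma_k-2\nu$ for more than half of all $i$. Two majorities intersect, so $|\sigma_k-\sigma_l|\le4\nu$ for any two sound indices $k,l$.

Finally, choose $x'$ with $\rho'_k(x')=\rho_k(x)$. Lemma~\ref{lem:match}(b) gives $|x'-\phi(x)|\le\Delta$. Applying part (a) to both $k$ and $l$ gives $|\rho_l(x)-\rho'_l(x')|\le6\nu\le E^{19/20}$ for every sound $l$.
\end{proof}

\begin{lemma}\label{lem:aligned}
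We have $f(E_0)+2g(E_0)\le\eta$.
\end{lemma}
\begin{proof}
At the last scale $f$ vanishes, so Lemma~\ref{lem:refine} gives $f(E_0)\le\sum_{j\ge1}C^jg(E_j)$. Typicality gives $g(E)\le(e^{-\theta}+H/N)/\theta\le2\eta E^{-0.04}$. The scales grow doubly exponentially, so $\sum_{j\ge0}C^jE_j^{-0.04}$ tends to $0$ as $\lambda$ grows, uniformly in $n$.
\end{proof}

\subsection{Cutting the tour exactly}\label{sec:cut}
Alignment alone does not identify a landmark in a trace. If the landmark is deleted, a nearby descendant looks just like it. We remove this ambiguity by extrapolating to the case in which the landmark is always marked.

\begin{lemma}\label{lem:unique}
Two typical explanations of the same decorated traces have the same tree.
\end{lemma}
\begin{proof}
We work at scale $E=E_0$, where $W=W_0$ and $M\le2\lambda$. By Lemma~\ref{lem:aligned}, at most a fraction $2\eta$ of the indices fail to be good at any given node.

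\emph{Step 1: cuts.} Choose $0=y_0<y_1<\dots<y_h=2n$, with gaps at most $L$, so that the interior cuts are brackets of $W$-landmarks of $T$ and consecutive interior cuts belong to different landmarks. This can be done greedily. By Lemma~\ref{lem:land}, the $48M\le L$ positions after a cut include two brackets of landmarks, and at most one is the partner of that cut.

\emph{Step 2: a pair of gates for each cut.} For $y_0$ and $y_h$ use the end gates of $T$ and $T'$. Now consider a cut belonging to a landmark $u$. The distance from $u$ increases down the chain $B(u)$. Choose $R\in\{\Delta,3\Delta,\dots,(2K+1)\Delta\}$ so that none of the top $K$ nodes of $B(u)$ has distance in $(R-\Delta,R+\Delta]$. As $K\Delta=O(\lambda^{0.66})$, we have $R+\Delta<pW/4$.

Let $G$ be the gate of $T$ with center $z_u$ and $G'$ the gate of $T'$ with center $z'_u$, both with radius $R$ and with the kind of bracket of the cut. To see that $G'$ is a gate, take $i$ good at $u$. Since $b_u-a_u\ge2W-1$, regularity gives
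\[
\rho'_i(\phi(b_u))-\rho'_i(\phi(a_u))\ge pW-2E>2R.
\]
So $\phi(b_u)-\phi(a_u)>2R$, and the nodes within $R$ of $z'_u$ form a chain. The chain is nonempty by~\eqref{eq:twin}, because $u$ survives with frequency at least $p-\eta>2\eta$. Post $0$ of $G$ is the cut itself. If the cut is $y_l$, write $y'_l$ for post $0$ of $G'$. Thus $y'_0=0$ and $y'_h=2n$.

\emph{Step 3: the gates agree in most traces.} Suppose that $i$ is good at $u$, that $G$ is not starved in $\omega_i$, and that $G'$ is not starved in $\omega'_i$. Let $Q$ be the chain of nodes of trace $i$ that come from nodes of $T'$ within $R$ of $z'_u$. The surviving nodes of $G'$ form a top segment of $Q$, and they form all of $Q$ if $G'$ has fewer than $K$ posts.

The same holds for $G$. Its nodes are within $R-\Delta$ of $u$, so by~\eqref{eq:twin} those that survive lie in $Q$. Every member of $Q$ comes from a node of $T$ within $R+\Delta$ of $u$. Among such nodes those of $G$ form a top segment, and by the choice of $R$ there are no others if $G$ has fewer than $K$ posts.

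Hence, for each $s<S$, either neither gate has a post of rank $s$, or both do and these posts belong to twins. End gates always agree, since their marks are part of the decorated trace.

\emph{Step 4: consecutive gates use disjoint mark coins.} Distinct landmarks are at distance at least $W$, as otherwise each would be a descendant of the other. So their gates in $T$ share no node. Suppose their gates in $T'$ share a node. It survives with frequency at least $p-\eta>4\eta$, hence for some index that is good at both landmarks. By~\eqref{eq:twin} its twin is at distance less than $W/2$ from both, a contradiction.

\emph{Step 5: extrapolation.} Let $X'$ be the tour of $T'$. Fix $l\in\{1,\dots,h\}$ and $A\in\mathcal A$. Let $G_1,G_2$ and $G'_1,G'_2$ be the gates of the cuts $y_{l-1},y_l$ in the two trees. For all $s,t\ge0$, let $\pi_{st}$ and $\pi'_{st}$ be the probabilities of the events described in the test, for these gates, ranks $s,t$ and the set $A$.

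Each gate is starved with frequency at most $2\eta$. By Step 3, for $s,t<S$ the two tests give the same answer on all but a fraction $4\eta+8\eta$ of the indices. By typicality, $|\pi_{st}-\pi'_{st}|\le14\eta$ for $s,t<S$.

Let $\mu_{jk}$ be the probability that a $q'$-trace of $X(\xi_1,\xi_2]$ lies in $A$, where $\xi_1$ is post $j$ of $G_1$ and $\xi_2$ is post $k$ of $G_2$. Set $\mu_{jk}=0$ if either post does not exist. Define $\mu'_{jk}$ in the same way, and let
\[
P(z)=\sum_{j,k\ge0}(\mu_{jk}-\mu'_{jk})\,z^{j+k}.
\]
Post $j$ is marked and has rank $s$ with probability $\binom jsr^{s+1}(1-r)^{j-s}$, which is the coefficient of $\zeta^s$ in $r(1-r+r\zeta)^j$. By Step 4, in each tree the marks of the first gate, the marks of the second gate and the flags are mutually independent. Therefore
\[
r^2P(1-r+r\zeta)=\sum_{s,t\ge0}(\pi_{st}-\pi'_{st})\,\zeta^{s+t}.
\]
For $|\zeta|\le1/2$, the right side has modulus at most $56\eta+8\cdot2^{-S}\le C\eta$. Also $|P(z)|\le(1-|z|)^{-2}$ for $|z|<1$. Lemma~\ref{lem:circles} now gives
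\[
|\mu_{00}-\mu'_{00}|=|P(0)|\le C\eta^\kappa=Cd^2<d.
\]
This holds for every $A\in\mathcal A$, so $X(y_{l-1},y_l]=X'(y'_{l-1},y'_l]$ by Lemma~\ref{lem:tests}. These words are nonempty, so the $y'_l$ increase. Concatenating over $l$ gives $X=X'$.
\end{proof}

By~\eqref{eq:str} we have $N\le\Str(L,q')^C\log(n/\delta)$. Lemmas~\ref{lem:typ} and~\ref{lem:unique} thus prove our main result.

\begin{theorem}\label{thm:main}
For $0<q<1$ and $\sqrt q<q'<1$ there is a constant $C$ such that, for all $n\ge2$, $\lambda\ge1$ and $\delta\le1/3$, the topology and labels of any $n$-node tree with $\lambda(T)\le\lambda$ can be reconstructed with probability $1-\delta$ from
\[
\Str(C\lambda,q')^C\,\log(n/\delta)
\]
TED traces with deletion rate $q$.
\end{theorem}

\section{A lower bound of the same form}\label{sec:lower}
We hang many short strings from a balanced tree, so that the learner has to get all of them right.

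\begin{theorem}\label{thm:lower}
Fix $q\in(0,1)$. Let $\lambda$ be large, $n\ge\lambda^2$ and $\ell=\lfloor\lambda/5\rfloor$. Reconstructing every $n$-node tree with $\lambda(T)\le\lambda$, with probability $2/3$, requires $\Omega(\Str(\ell,q)^{1/4}\log n)$ traces, even if the topology is given. For unlabeled trees of unknown topology it requires $\Omega(\Str(\ell,q^2)^{1/4}\log n)$ traces.
\end{theorem}
\begin{proof}
Build a subtree below the root recursively, starting from a budget of $n$ nodes. A budget $k>5\ell$ is spent on a branching node and two subtrees with budgets $\lfloor(k-1)/2\rfloor$ and $\lceil(k-1)/2\rceil$. A budget $k\le5\ell$ is a \emph{slot}, to be filled with a tree of $k$ nodes. Every slot has more than $2\ell$ nodes, and the number of slots is $s\ge n/(5\ell+1)$. A strand either lies in one slot or has a bead holding at least half of its nodes. In the second case it is stringy only if its size is at most $8$. So $\lambda(T)\le\lambda$, however the slots are filled.

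Each slot will encode a word of length $\ell$. In the labeled case the slot is a path whose first $\ell$ labels spell the word, all other labels are $0$, and we put $\bar q=q$. In the unlabeled case we use the encoding of~\cite{Mar} and put $\bar q=q^2$. Here the slot is a path of $k-\ell$ nodes, and the $j$th node receives a leaf to the left or right of the path according to the $j$th bit.

In both cases a trace of the tree can be simulated from independent $\bar q$-traces of the words. In the second case a deleted bit stands for the deletion of both of its nodes. For each surviving bit we delete its two nodes according to the law conditioned on not losing both. It is therefore enough to bound a learner who has $N$ separate $\bar q$-traces of each word.

Let $b\in(0,1)$ be the maximum of $\sum_w\sqrt{P_U(w)P_V(w)}$ over distinct $U,V\in\{0,1\}^\ell$, where $P_U$ is the law of a $\bar q$-trace of $U$. Maximum likelihood with $t$ traces errs with probability at most $2^\ell b^t$. Hence
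\[
\Str(\ell,\bar q)\le1+\frac{\ell+2}{\ln(1/b)}.
\]
Fill the slots independently and uniformly from a maximizing pair $\{U,V\}$. By Le Cam's inequality, the best guess for one slot errs with probability at least $b^{2N}/4$. So the learner succeeds with probability at most $(1-b^{2N}/4)^s$. For this to be at least $2/3$ we need $sb^{2N}\le2$, and then
\[
N\ge\frac{\ln(s/2)}{2\ln(1/b)}\ge\frac{\Str(\ell,\bar q)-1}{2\ell+4}\,\ln(s/2).
\]
Finally, $\ln(s/2)=\Omega(\log n)$, and $\ell\le\Str(\ell,\bar q)^{3/4}$ by~\eqref{eq:str}.
\end{proof}

\section{Recovering balanced, shallow and random trees}\label{sec:cor}
A stringy strand with $j$ beads and size $L$ satisfies $L\le jL^{2/3}$, so $L\le j^3$.

Call a tree \emph{$t$-balanced} if no vertex has more than $t$ children, and every node of height $s\ge t$ has two children whose subtrees each have more than $s^3$ nodes. In AVL trees, red-black trees, B-trees and complete $k$-ary trees with $k\ge2$, a node of large height $s$ has two children with subtrees of size $2^{\Omega(s)}$. When the degree is bounded, these trees are $O(1)$-balanced.

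\begin{corollary}
For fixed $t$ and $q$, the topology and labels of any $t$-balanced tree can be reconstructed with probability $1-1/n$ from $O(\log n)$ traces. For any topology, recovering the labels requires $\Omega(\log n)$ traces.
\end{corollary}
\begin{proof}
A row has at most $t$ beads. The first bead of a column with $j\ge t$ beads has more than $j^3$ nodes, so that column is not stringy. Thus $\lambda(T)\le t^3$ and Theorem~\ref{thm:main} applies. With at most $\frac12\log_{1/q}n$ traces, with high probability some node is deleted from all of them, and its label can only be guessed.
\end{proof}

For complete $k$-ary trees with $k$ growing, the same argument and~\eqref{eq:str} give $\exp(\mathrm{polylog}\,k)\log n$ traces.

\begin{corollary}
Any tree of height at most $h$, with at most $k$ children per vertex, can be reconstructed with probability $1-1/n$ from $\exp(\mathrm{polylog}(h+k))$ traces.
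\end{corollary}
\begin{proof}
A strand has at most $\max(h,k)$ beads, so $\lambda(T)\le\max(h,k)^3$. Also $n\le hk^h$. Apply Theorem~\ref{thm:main} and~\eqref{eq:str}.
\end{proof}

A uniformly random tree has height of order $\sqrt n$, but it contains no long string.

\begin{corollary}
For all but an $o(1)$ fraction of the ordered trees with $n$ nodes, and for every labeling, the topology and labels can be reconstructed with probability $1-1/n$ from $\exp((\log\log n)^{O(1)})$ traces.
\end{corollary}
\begin{proof}
It suffices to show that $\lambda(T)=O(\log^3n)$ with high probability. Read opening and closing brackets as steps $+1$ and $-1$. The tour is then a simple random walk conditioned on an event of probability $\Omega(n^{-3/2})$.

A stringy strand of size $L$ occupies one or two intervals of the tour, of total length $2L$. So some interval of length $L$ contains no complete subtree with more than $s=\lceil L^{2/3}\rceil$ nodes. Divide it into blocks of $4s$ steps. Suppose that the walk gains more than $2\sqrt s$ in the first quarter of a block, stays within $2\sqrt s$ of the level reached throughout the middle half, and loses more than $4\sqrt s$ in the last quarter. Then a bracket in the first quarter is matched with one in the last, which gives a forbidden subtree.

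For the unconditioned walk these events are independent across blocks. They have probability bounded below, by the central limit theorem and Kolmogorov's inequality. So a given interval avoids them with probability $\exp(-\Omega(L^{1/3}))$. A union bound over all intervals and all $L\ge C\log^3n$ also absorbs the conditioning.
\end{proof}

\section{Recovering wide trees}\label{sec:wide}
A long row of small balanced trees has large $\lambda(T)$. Our method still applies to it, because at a polylogarithmic scale the alignment can be carried along the tour from left to right.

\begin{theorem}\label{thm:wide}
Let $\Lambda\ge\max(4\lambda,\,C\log^{40}(n/\delta))$ be an integer. The conclusion of Theorem~\ref{thm:main} holds for the class of $n$-node trees such that
\begin{enumerate}
\item[(i)] no stringy strand has size in $(\lambda,\Lambda]$, and
\item[(ii)] any $\Lambda$ consecutive positions of the tour include both brackets of a node $v$ with $|T_v|\ge\Lambda^{2/3}$.
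\end{enumerate}
\end{theorem}
\begin{proof}
Let explanations range over this class. Use the scales $E_{j+1}=\min(E_j^{20/19},\Lambda^{0.65})$, ending at $\Lambda^{0.65}$. At each of them $\lambda<M\le\Lambda/2$, so Lemma~\ref{lem:land} applies by (i). Since $f$ is nonincreasing, Section~\ref{sec:upper} goes through once we show that $f(E)=0$ at the last scale $E=\Lambda^{0.65}$.

At this scale $W\le\Lambda^{2/3}$. By (ii) and Lemma~\ref{lem:land}(a), any $3\Lambda$ consecutive positions include both brackets of a landmark. As $m\Lambda=o(D)$, we can choose the anchors of each $x$ from nodes with \emph{both} brackets within $D$ of $x$. Moreover $\theta=\Lambda^{0.026}$ exceeds both $H+1$ and $\ln N$. So in a typical explanation no rare event of this scale occurs, and $g(E)=0$.

We prove $f_x(E^{19/20})=0$ by induction on $x$. This is clear for $x=0$. Suppose that $|\rho_i(x)-\rho'_i(x')|\le E^{19/20}$ for all $i$, so that every index is good for $(x,x')$. Given $y$ with $|y-x|\le D+1$, choose $y'$ with $\rho'_1(y')=\rho_1(y)$. Lemma~\ref{lem:match}(b) gives $|y'-x'|\le2D$. Part (a), applied to the indices $i$ and $1$, gives
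\[
|\rho_i(y)-\rho'_i(y')|\le2E^{19/20}+2\nu\le E\quad\text{for all }i.
\]
Thus $f_y(E)=0$ for all such $y$, and Lemma~\ref{lem:refine} gives $f_{x+1}(E^{19/20})=0$.
\end{proof}

For example, let the root carry a row of complete binary trees with $s$ nodes each. For large $s$, conditions (i) and (ii) hold with $\lambda=8$ and $\Lambda=4s$. So $O(\log n)$ traces suffice once $s\ge C\log^{40}n$.

The same example shows that some lower bound on $\Lambda$ is needed. Take $s=\Theta(\log n)$ with $\varepsilon=q^s\ge n^{-1/2}$, and a row of $2k+2$ subtrees. Label one of the two middle subtrees with ones and everything else with zeros. A trace can be simulated from the numbers of subtrees on each side of it that are not wholly deleted. These are $\mathrm{Bin}(k,1-\varepsilon)$ and $\mathrm{Bin}(k+1,1-\varepsilon)$, in one order or the other. The two laws have total variation distance $O((k\varepsilon)^{-1/2})$, so $n^{1/4-o(1)}$ traces are necessary.

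\section{Discussion}
We have shown that the size of a tree costs only a factor of $\log n$ in the number of traces, even when its topology is unknown. The rest of the cost is that of a string as long as its largest stringy strand.

Our upper and lower bounds differ in the power of the string complexity, in a constant factor in the string length, and in the deletion rate at which it is measured. They concern the class of trees with $\lambda(T)\le\lambda$, and Theorem~\ref{thm:wide} shows that individual trees with large $\lambda(T)$ can be easy. We leave open an exact description of the easy trees, and whether balanced trees of unknown shape can be reconstructed from $O(\log n)$ traces in polynomial time.

\begin{thebibliography}{99}
\bibitem{BKKM} T.~Batu, S.~Kannan, S.~Khanna and A.~McGregor. Reconstructing strings from random traces. \emph{SODA}, 2004.
\bibitem{BR} T.~Brailovskaya and M.~Z.~R\'acz. Tree trace reconstruction using subtraces. \emph{J. Appl. Probab.} 60:629--641, 2023.
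\bibitem{BVW} A.~Burudgunte, P.~Valiant and H.~Wang. Quasipolynomial trace reconstruction. arXiv:2607.04073, 2026.
\bibitem{Chase} Z.~Chase. New lower bounds for trace reconstruction. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 57, 2021.
\bibitem{DRR} S.~Davies, M.~Z.~R\'acz and C.~Rashtchian. Reconstructing trees from traces. \emph{Ann. Appl. Probab.} 31:2772--2810, 2021.
\bibitem{DOS} A.~De, R.~O'Donnell and R.~A.~Servedio. Optimal mean-based algorithms for trace reconstruction. \emph{Ann. Appl. Probab.} 29:851--874, 2019.
\bibitem{HL} N.~Holden and R.~Lyons. Lower bounds for trace reconstruction. \emph{Ann. Appl. Probab.} 30, 2020.
\bibitem{HPP} N.~Holden, R.~Pemantle and Y.~Peres. Subpolynomial trace reconstruction for random strings and arbitrary deletion probability. \emph{COLT}, 2018.
\bibitem{Mar} T.~Maranzatto. Reconstructing arbitrary trees from traces in the tree edit distance model. arXiv:2102.03173, 2021.
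\bibitem{MS} A.~Moitra and M.~Saks. A polynomial time algorithm for lossy population recovery. \emph{FOCS}, 2013.
\bibitem{NP} F.~Nazarov and Y.~Peres. Trace reconstruction with $\exp(O(n^{1/3}))$ samples. \emph{STOC}, 2017.
\bibitem{OA1} OpenAI. A latest-anchor induction with spectrally compact masks for worst-case trace reconstruction. Preprint, \url{github.com/openai/math}, 2026.
\bibitem{OA2} OpenAI. Quantitative lower bounds for trace reconstruction. Preprint, \url{github.com/openai/math}, 2026.
\bibitem{Rub} I.~Rubinstein. Average-case to (shifted) worst-case reduction for the trace reconstruction problem. \emph{ICALP}, 2023.
\bibitem{SY} A.~Sun and W.~Yue. The trace reconstruction problem for spider graphs. arXiv:2209.08166, 2022.
\end{thebibliography}

\end{document}
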